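# The Minimax Regret of Node-by-Node Plug-in Learners for Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Bayes-optimal classifier for the H-loss can be approximated by estimating the probability of each node separately. Data follow the linear-probability model of Cesa-Bianchi, Gentile, Tironi and Zaniboni on a tree, with cost 1 at the root and costs in $[1,2]$ elsewhere. Each node may use any estimator that has values in $[0,1]$, ignores the costs, and reads only the labels of that node and its ancestors. We show that the best regret such a learner can guarantee after $t$ examples, over all trees and dimensions, is $\Theta(1/\sqrt{\ln t})$. The same rate holds for the uniform H-loss if the nonroot nodes share one estimator and no estimator depends on the tree. The lower bound uses two-level taxonomies with constant margin in dimension $O(\ln t)$. On these models, a classifier that pools the labels of siblings has regret $O(\sqrt{(\ln t)/t})$. The upper bound is attained by a polynomial-time histogram algorithm.

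## 1 Introduction and basic definitions

We study the problem of learning the Bayes-optimal classifier for the H-loss. Cesa-Bianchi, Gentile, Tironi and Zaniboni [4] showed that this classifier, H-BAYES, can be computed from one conditional probability per node of the taxonomy. This suggests estimating each probability at its own node and running H-BAYES on the estimates. Their implementation of this scheme was often beaten by a simpler top-down rule. They named the estimators as a possible cause, and left open the analysis of regret against H-BAYES.

The bounds in [4], and in its journal version [6], are relative to the top-down rule with the true parameters. Later work changed the estimators [5] or derived Bayes rules for other hierarchical losses [3, 13]. For label trees and other performance measures, [2, 11] bound the overall error from above by the errors of the node estimators. In binary classification, plug-in rules are minimax optimal in many settings [1, 15]. A different approach regresses the loss itself on the instance, using weights of both signs [8, 9]. We know of no earlier lower bound for H-BAYES that covers arbitrary node estimators.

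In this work we determine how far a better choice of estimators can take the scheme. The results concern the data model of [4], the costs described in the abstract, and the *plug-in learners* defined in Section 2.

First, on a root with $N$ leaves, every plug-in learner has worst-case regret
$$\Omega\Big(1\big/\sqrt{(1+t/N)\ln N}\Big)$$
in a suitable dimension. For $N=t$ this is $\Omega(1/\sqrt{\ln t})$, and the dimension is $O(\ln t)$. In a fixed dimension $d\ge5$, with enough leaves, the regret is $\Omega(d^{-1/2}t^{-4/(d-3)})$. Plug-in learners therefore suffer from the curse of dimensionality in a linear model.

Second, the hard models are easy for other learners. They satisfy the margin and spectral conditions of [4], and they can be learned with regret $O(\sqrt{d/t})$.

Finally, we give a plug-in learner with regret $O(1/\sqrt{\ln t})$ on every tree, in every dimension, and for every instance distribution.

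The lower bound builds on an observation that Jacob and Thiery [10] used to rule out nonnegative unbiased estimators: a rare modification of the data cannot greatly decrease the mean of a nonnegative statistic. We show that such a modification can reverse the Bayes decision on a substantial fraction of the instances.

Throughout, a *taxonomy* $G$ is a finite tree with root $0$. A *star* is a taxonomy whose nonroot nodes are all leaves. A *multilabel* is a binary vector $y$, indexed by the nodes, such that $y_i=1$ implies $y_j=1$ for every ancestor $j\in\mathrm{anc}(i)$. The empty multilabel is $\mathbf 0$. The H-loss is
$$\ell_H(\hat y,y)=\sum_i c_i\,\mathbb 1\{\hat y_i\ne y_i\text{ and }\hat y_j=y_j\text{ for all }j\in\mathrm{anc}(i)\}.$$
Costs are *admissible* if $c_0=1$ and $1\le c_i\le2$ for all $i$. The *uniform* H-loss has all costs equal to 1. The letter $C$ and the symbols $O,\Omega,\Theta$ stand for absolute constants.

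## 2 Plug-in learners

A *model* consists of a distribution $D$ on the unit sphere of $\mathbb R^d$ and a unit vector $u_i$ for each node. To generate an example $(X,Y)$, draw $X$ from $D$ and toss independent coins with biases $p_i(X)=(1+u_i^\top X)/2$. Set $Y_i=1$ if and only if the coins of $i$ and of all its ancestors show 1.

Given numbers $p_i\in[0,1]$, H-BAYES computes, from the leaves upward,
$$S_i=\sum_{j\in\mathrm{child}(i)}V_j,\qquad V_i=\min\{c_ip_i,\ c_i(1-p_i)+p_iS_i\}.$$
It selects node $i$ if all ancestors of $i$ are selected and
$$p_i\,(2-S_i/c_i)\ge1. \tag{1}$$
The result minimizes the expected H-loss for coins with these biases [4, Theorem 2]. We write $y^*(x)$ for the output on the true biases $p_i(x)$. The *regret* of a learner predicting $\hat y$ is $\mathbb E\,\ell_H(\hat y,Y)-\mathbb E\,\ell_H(y^*(X),Y)$. The expectation covers $t$ independent training examples, the test example $(X,Y)$, and the learner's randomness.

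A *plug-in learner* runs H-BAYES on estimates $\hat p_i\in[0,1]$. Each $\hat p_i$ is an arbitrary measurable function of

- the test instance and all training instances,
- the training labels of $i$ and of its ancestors, and
- a random seed shared by all nodes.

This function may depend on $G,i,t,d$, but not on the costs. The learner is *homogeneous* if all nonroot nodes use the same function, and neither that function nor the root's depends on $G$. Running a standard probability estimator at every node, as in [5], gives a homogeneous learner.

Our main result identifies the best guarantee available to these learners.

**Theorem 1** *Let $t\ge2$. The infimum over plug-in learners of the supremum of the regret over taxonomies, dimensions, models and admissible costs is $\Theta(1/\sqrt{\ln t})$. The same holds for homogeneous learners under the uniform H-loss.*

This follows from Theorem 3(A), with $N=t$, and Theorem 5.

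The least-squares estimates of [4] fit the definition once they are clipped to $[0,1]$. With or without clipping, they have no nontrivial guarantee over all trees. To see this, take a star with $N\ge t+2$ leaves and uniform costs. Let $D$ be a point mass at $x$, with $u_0=x$ and $u_i=-x$ at the leaves. With targets $\pm1$ and $n\le t$ stored instances, a leaf reports $1/(n+2)$. Hence $S_0\ge1$, while $\hat p_0<1$. The root is rejected and the regret is 1.

## 3 A family of hard models

Fix $N\ge2$ and $d\ge5$, and put
$$k=d-2,\qquad \sigma=\frac1{4\sqrt k},\qquad r=\frac1{10\sqrt N}.$$
Write $\mathbb R^d=\mathbb R\times\mathbb R\times\mathbb R^k$. To draw from $D$, pick a uniform unit *direction* $z\in\mathbb R^k$. Then, with equal probabilities, output
$$\text{the near instance }\big(\sqrt{1-r^2},\,0,\,rz\big)\quad\text{or a far instance }\big(a,\,\pm\sigma/1000,\,z/2\big).$$
The sign is uniform, and $a\in[0.86,0.87]$ makes the norm 1. Far instances serve only to meet the spectral condition of [4].

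The taxonomy is a star with $N'$ leaves, where $N\le N'\le2N$. All leaves have the same cost $c\in[1,2]$. The root has
$$u_0=(\kappa,\sqrt{1-\kappa^2},0),\qquad \kappa=\frac{3}{397\sqrt{1-r^2}}.$$
Thus $p_0=200/397$ on near instances, and $0.006\le u_0^\top x\le0.007$ on far instances.

The unknown parameter is $\omega=(b,\theta)$, in the set $\mathcal P=[2,4]\times\{\theta\in\mathbb R^k:\|\theta\|\le1\}$. Every leaf has the vector $-v$, where
$$v=(v_1,v_2,-r\theta),\qquad v_1=\frac{1-r^2b}{\sqrt{1-r^2}},\qquad v_2=\sqrt{1-v_1^2-r^2\|\theta\|^2}.$$
Since $v_1^2\le1-r^2b$, we have $v_2\ge r$. On the near instance with direction $z$, a leaf has bias
$$p=\frac{f_\omega(z)}{200N},\qquad\text{where } f_\omega(z)=b+\theta^\top z\in[1,5]. \tag{2}$$
On far instances, $v_1\ge0.98$ gives $0.74\le v^\top x\le0.98$, so that $1/100\le p\le1/4$.

These models satisfy the hypotheses of [4, Theorem 3]. All margins $|u_i^\top X|$ are at least $1/200$, and $p_0\ge1/2$ on the support of $D$. Far instances have correlation matrix $\mathrm{diag}(a^2,10^{-6}\sigma^2,I/(4k))$. Hence the correlation matrix of $X$ has smallest eigenvalue $\Omega(1/d)$, with or without conditioning on $Y_0=1$.

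On far instances $S_0\ge1/50$, so (1) fails at the root and $y^*=\mathbf 0$. On near instances, the best multilabel containing the root contains no leaf. Its expected loss minus that of $\mathbf 0$ is
$$\frac{p_0}{200}\big(\nu f_\omega(z)-3\big),\qquad\text{where }\nu=\frac{cN'}{N}. \tag{3}$$

### 3.1 A pooled classifier

By (3), it suffices to estimate one affine function. The total number of positive leaves is enough for this.

**Proposition 2** *There is a learner that knows $N,N',d,c$ and has regret $O(\sqrt{d/t})$ for every $\omega\in\mathcal P$.*

*Proof.* Let $z_s$ be the direction of the $s$-th training instance, and let $L_s$ be its number of positive leaves. Define
$$F(z)=\frac{397\cdot 2c}{t}\sum_{s:\ x_s\text{ near}}(1+k\,z^\top z_s)\,L_s .$$
By (2) and $\mathbb E\,z_sz_s^\top=I/k$, we have $\mathbb EF(z)=\nu f_\omega(z)$. On near instances $\mathbb E[L_s^2\mid x_s]=O(1)$. Also $\mathbb E(1+kz^\top z_s)^2=1+k$. Hence $F(z)$ has variance $O(d/t)$.

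Predict the root alone if the instance is near and $F(z)\le3$, and predict $\mathbf 0$ otherwise. By (3), the regret is at most $\mathbb E|F(z)-\nu f_\omega(z)|$. $\square$

The statistic $F$ is a sum of one term per leaf, but these terms can be negative. The terms that a plug-in learner adds up in $S_0$ cannot.

## 4 Lower bounds for the H-loss

The next theorem shows that no plug-in learner can imitate Proposition 2 on large stars. It holds even if the estimators are given $D$ and $u_0$.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $d\ge5$ and $t\ge1$, and assume one of:*

*(A) $d\ge C_0(1+t/N)\ln N$, in which case put $\varepsilon=d^{-1/2}$;*

*(B) $N\ge C_0t^4$, in which case put $\varepsilon=d^{-1/2}t^{-4/(d-3)}$.*

*Then, in the family of Section 3:*

*(i) every plug-in learner has regret $\Omega(\varepsilon)$ for $N'=N$, some $c\in[1,2]$ and some $\omega\in\mathcal P$;*

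*(ii) every homogeneous learner has regret $\Omega(\varepsilon)$ for $c=1$, some $N'\in[N,2N]$ and some $\omega\in\mathcal P$.*

In particular, suppose a plug-in learner guarantees regret $\epsilon\le1/(C\sqrt{\ln N})$ on the star with $N$ leaves, for all dimensions and admissible costs. Then it needs $\Omega(N/(\epsilon^2\ln N))$ examples.

The proof compares two parameters. In case (A), let $\lambda=12000\ln N$, $\alpha=\lambda/k$ and $\beta=1-\alpha$. By increasing $C_0$ we can make $\alpha(1+t/N)$ smaller than any given constant. In case (B), let $\beta=\frac12(16t)^{-2/(k-1)}$ and $\alpha=1-\beta$. In both cases $\sigma\beta^2=\Omega(\varepsilon)$.

For a test direction $z$, define $\omega'=\omega+\sigma(\alpha,-z)$. Then
$$f_{\omega'}(z')-f_\omega(z')=\sigma(\alpha-z^\top z'). \tag{4}$$
The shift lowers $f$ by $\sigma\beta$ at $z$, but raises it on average. We apply it on the set
$$W_z=\Big\{\omega:\ \tfrac{\sigma\beta}3\le f_\omega(z)-3\le\tfrac{2\sigma\beta}3,\quad |\theta^\top z|\le\sigma,\quad\|\theta-(\theta^\top z)z\|\le\tfrac12\Big\}.$$
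If $\omega\in W_z$, then $|b-3|\le2\sigma$ and $\omega,\omega'\in\mathcal P$.

Let $T$ consist of the training instances, their root labels, and the seed. Its law does not depend on $\omega$. Given $T$, the training label sequences of the leaves are independent, with a common law $Q_\omega$. The next lemma shows that the shift hardly lowers the probability of any sequence that actually occurs.

**Lemma 4** *Let $\delta=\sigma\beta/300$. Fix $z$ and $\omega\in W_z$. Draw $T$, and then draw $Z_1,\dots,Z_{2N}$ independently from $Q_\omega$. With probability at least $7/8$,*
$$Q_{\omega'}(Z_i)\ge(1-\delta)\,Q_\omega(Z_i)\quad\text{for all }i. \tag{5}$$

*Proof.* Consider a training instance with direction $z'$, and put $w=z^\top z'$. Let $p,p'$ be its leaf biases under $\omega,\omega'$. If the instance is near, then $p'-p=\sigma(\alpha-w)/(200N)$ by (4).

The shift changes $v_1$ by at most $2r^2\sigma\alpha$ and $\|\theta\|^2$ by at most $3\sigma^2$. Since $v_2\ge r$ for both parameters, it changes $v_2$ by at most $3r\sigma$. So, if the instance is far,
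$$|p'-p|\le\sigma r\,(r\alpha+\sigma+|w|). \tag{6}$$

*Case (B).* A spherical cap of Euclidean radius $h\le1$ has measure at most $h^{k-1}$, because it lies on the boundary of a convex body contained in a ball of radius $h$. Taking $h^2=2\beta$ gives $\mathbb P(w>\alpha)\le1/(16t)$. With probability at least $15/16$, therefore, $p'\ge p$ on all near training instances.

On this event, each example contributes a factor of at least $1-30\sigma/\sqrt N$ to $Q_{\omega'}/Q_\omega$, whatever its label. Since $\beta\ge1/(32t)$ and $N\ge C_0t^4$, the product of the $t$ factors is at least $1-\delta$.

*Case (A).* Put $q=\lambda/\sigma-1$ and
$$M=p\Big(\frac p{p'}\Big)^q+(1-p)\Big(\frac{1-p}{1-p'}\Big)^q .$$
By Jensen's inequality $M\ge1$. An example with root label 0 contributes a factor of 1 to the likelihood ratio. By independence of the examples,
$$\mathbb E\big[(Q_\omega(Z_1)/Q_{\omega'}(Z_1))^q\big]\le(\mathbb EM)^t.$$

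We use two inequalities. The first is the standard bound $\mathbb Ee^{sw}\le e^{s^2/(2k)}$ for real $s$. The second holds for $A,A'\ge m>0$, because the logarithm is $1/m$-Lipschitz on $[m,\infty)$:
$$A\Big(\frac A{A'}\Big)^q-A=q\int_0^{A-A'}\Big(\frac A{A-s}\Big)^{q+1}ds\le\frac{mq}{q+1}\Big(e^{(q+1)(A-A')/m}-1\Big). \tag{7}$$

For near instances, apply (7) to the first term of $M$ with $m=1/(200N)$, and to the second with $m=1/2$. The two exponents are $\lambda(w-\alpha)$ and $\lambda(\alpha-w)/(100N)$. Since $\alpha=\lambda/k$, the first exponential has mean at most 1, and the second has mean at most $e^{\lambda\alpha/N}$. Thus $\mathbb E[M\mid\text{near}]\le e^{\lambda\alpha/N}$.

For far instances, apply (7) to both terms with $m=1/100$. With (6), this gives
$$M\le\cosh\big(100\lambda r(r\alpha+\sigma+|w|)\big)\le\cosh\big(200\lambda r(r\alpha+\sigma)\big)\cosh(200\lambda rw).$$
For large $C_0$ we have $\lambda\alpha\le N$, and hence
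$$\mathbb E[M\mid\text{far}]\le\exp\Big(\frac{C\lambda^2\alpha^2}{N^2}+\frac{C\lambda^2}{kN}\Big)\le e^{2C\lambda\alpha/N}.$$

Finally, $\beta\ge1/2$ gives $q\delta\ge\lambda/1200=10\ln N$. By Markov's inequality, a given $Z_i$ violates (5) with probability at most $\exp(-q\delta+O(\lambda\alpha t/N))$. For large $C_0$ this is at most $N^{-5}$. The union bound gives $2N^{-4}\le1/8$. $\square$

*Proof of Theorem 3.* Put $\tau=\sigma\beta/18$. We compare two experiments. Experiment 1 has $N$ leaves of cost 1. For (i), experiment 2 has $N'=N$ leaves of cost $1+\tau$. For (ii), it has $N'=N+\lfloor\tau N\rfloor$ leaves of cost 1.

Fix $z$ and $\omega\in W_z$. Run experiment 1 with $\omega$ and experiment 2 with $\omega'$. Test both on the near instance with direction $z$. In experiment 1 we have $f_\omega(z)\ge3+\sigma\beta/3$. In experiment 2,
$$\nu f_{\omega'}(z)\le(1+\tau)(3-\sigma\beta/3)\le3-\sigma\beta/6 .$$
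By (3), the root should be rejected in experiment 1 and selected in experiment 2. A wrong decision at the root costs at least $\sigma\beta/2400$ in either experiment.

*The coupling.* Use the same $T$ in both experiments, so that $\hat p_0$ is the same. Draw $Z_1,\dots,Z_{N'}$ from $Q_\omega$. Independently of these, *mark* each leaf with probability $\delta$. Call a label sequence *good* if it satisfies the inequality in (5).

If leaf $i$ is unmarked and $Z_i$ is good, put $Z_i'=Z_i$. Otherwise, draw $Z_i'$ from the normalization of the nonnegative measure $Q_{\omega'}-(1-\delta)Q_\omega|_{\rm good}$. Given $T$, the $Z_i'$ are independent with law $Q_{\omega'}$. They are the data of experiment 2.

Define the *score* of a leaf as $\min\{\hat p_i,1-\hat p_i\}$. Scores are nonnegative, and $S_0$ is their sum multiplied by the leaf cost.

For (i), experiment 1 uses $Z_1,\dots,Z_N$. The marks are independent of its scores. By Markov's inequality, with probability at least $7/8$ the marked leaves carry at most a fraction $8\delta$ of its total score. If (5) also holds, the unmarked leaves have the same scores in experiment 2. Since $(1+\tau)(1-8\delta)\ge1$, the value of $S_0$ is then at least as large in experiment 2 as in experiment 1.

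For (ii), the probability that fewer than $N$ leaves are unmarked is at most $2N\delta/(\tau N)\le1/8$. Experiment 1 uses the $Z_i$ of the first $N$ unmarked leaves, or $Z_1,\dots,Z_N$ if there are too few. These sequences have the correct law, because the marks are independent of the $Z_i$. Suppose that there are enough unmarked leaves and that (5) holds. By homogeneity, all $N$ scores of experiment 1 then reappear in experiment 2. Again $S_0$ is at least as large in experiment 2.

So, with probability at least $3/4$, rule (1) cannot both reject the root in experiment 1 and select it in experiment 2. The two probabilities of a wrong root decision therefore sum to at least $3/4$.

*Averaging over $\omega$.* Let $\pi$ be the Gaussian density with mean $(3,0)$ and covariance $\sigma^2I_{k+1}$. Under $\pi$, the variables $b$, $\theta^\top z$ and $\theta-(\theta^\top z)z$ are independent. The last two conditions defining $W_z$ have probabilities at least $1/2$ and $3/4$. Given these, the first confines $b$ to an interval of length $\sigma\beta/3$ within distance $2\sigma$ of 3. Hence $\pi(W_z)=\Omega(\beta)$.

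On $W_z$, the shift increases the squared distance from the mean by at most $8\sigma^2$. Thus $\pi(\omega')\ge e^{-4}\pi(\omega)$.

Let $R_1(\omega)$ and $R_2(\omega)$ be the regrets in the two experiments with parameter $\omega$. The conditional regret at every instance is nonnegative, and for fixed $z$ the map $\omega\mapsto\omega'$ is a translation. By Fubini's theorem,
$$\int_{\mathcal P}(R_1+R_2)\,\pi\ \ge\ \frac12\cdot\frac{\sigma\beta}{2400}\cdot\frac34\,e^{-4}\;\mathbb E_z\,\pi(W_z)=\Omega(\sigma\beta^2).$$
So one of the experiments has regret $\Omega(\varepsilon)$ for some $\omega\in\mathcal P$. $\square$

## 5 The algorithm

We now describe a homogeneous learner, H-CELL, that matches the lower bound. It partitions the sphere into cells and uses label frequencies within each cell. Section 3 shows that the relevant distances can be as small as $1/\sqrt N$, so the partition has to adapt to the scale of the data.

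We assume that $t$ exceeds a large absolute constant. For smaller $t$ the learner sets $\hat p_0=0$, predicts $\mathbf 0$, and has regret at most 1. Put $J=\lfloor t^{1/10}\rfloor$ and $K=\lfloor\log_2J\rfloor$.

1. The first $J$ training instances are the *anchors*. Let $a(x)$ be the anchor nearest to $x$, with ties broken by index. Write $x=a(x)+\rho(x)w(x)$, where $\rho(x)\ge0$ and $\|w(x)\|=1$. If $\rho(x)=0$, take a fixed unit vector for $w(x)$.
2. The values of $\rho$ on the next $J$ training instances are the *thresholds*.
3. The seed supplies independent standard Gaussian vectors $\xi_1,\dots,\xi_K$, used as in random-hyperplane hashing [7].

Two points lie in the same *cell* if they have the same anchor, their values of $\rho$ compare in the same way ($<$, $=$ or $>$) with every threshold, and they have the same $K$ signs $\mathrm{sgn}(\xi_l^\top w(x))$. There are at most $J(2J+1)2^K\le3J^3$ cells.

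For a cell $A$, let $\rho_A$ be the smallest threshold that is at least $\rho(x)$ for $x\in A$. If there is none, let $\rho_A=2$. The diameter of $A$ is at most $2\rho_A$.

The remaining $t-2J$ examples are used for estimation. Suppose the test instance lies in the cell $A$. If fewer than $J^5$ of these examples fall in $A$, set all estimates to 0. Otherwise, let $\bar p_i$ be the frequency of $y_i=1$ among the examples in $A$ whose label at the parent of $i$ is 1. The root uses all examples in $A$, and $0/0=0$. Finally, set
$$\hat p_0=\min\{\bar p_0,\,1-1/J\},\qquad \hat p_i=\bar p_i\text{ clipped to }[\eta_A,1-\eta_A]\ \ (i\ne0),\qquad \eta_A=\frac{\rho_A^2}{8J}.$$
Clipping keeps H-BAYES away from multilabels whose expected loss could vary widely within the cell. The running time is polynomial in $t$, $d$ and the size of $G$.

## 6 A regret bound for H-CELL

The next theorem needs no margin or spectral assumption.

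**Theorem 5** *For every $t\ge2$, every taxonomy, dimension and model, and all admissible costs, the regret of H-CELL is $O(1/\sqrt{\ln t})$.*

We first show that few multilabels can have large probability. We then bound the estimation and approximation errors.

### 6.1 Likely multilabels

Fix a multilabel $y$. Let $I(y)$ consist of the root and all children of nodes $j$ with $y_j=1$, and put $m_y=|I(y)|$. The coin of a node $i\in I(y)$ disagrees with $y_i$ with probability
$$e_i(x)=|y_i-p_i(x)|=\|x-v_i\|^2/4,\qquad\text{where } v_i=(2y_i-1)u_i .$$
Let $B\subseteq I(y)$ be the set of nodes whose coins disagree. Then $\ell_H(y,Y)$ is the total cost of the nodes in $B$ that have no ancestor in $B$. In particular,
$$\mathbb 1\{B\ne\emptyset\}\le\ell_H(y,Y)\le2|B|.$$

Define $\Phi_y(x)=\sum_{i\in I(y)}e_i(x)$ and the *gain* $g_y(x)=1-\mathbb E[\ell_H(y,Y)\mid x]$. We have $g_{\mathbf 0}\ge0$ and
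$$1-2\Phi_y(x)\le g_y(x)\le\mathbb P(y\mid x)=\prod_{i\in I(y)}(1-e_i(x))\le e^{-\Phi_y(x)}. \tag{8}$$
These relations hold for arbitrary coin biases in $[0,1]$.

In the model, $2\sqrt{\Phi_y(x)}$ is the norm of the vector $(x-v_i)_{i\in I(y)}$. The triangle inequality gives
$$\Big|\sqrt{\Phi_y(x)}-\sqrt{\Phi_y(x')}\Big|\le\tfrac12\sqrt{m_y}\,\|x-x'\|\le\sqrt{\Phi_y(x)}+\sqrt{\Phi_y(x')}. \tag{9}$$
The same holds for sums over any subset of $I(y)$.

**Lemma 6** *For every integer $j\ge1$, the set $\mathcal H_j=\{y:\max_{\|x\|=1}\mathbb P(y\mid x)\ge e^{-j}\}$ has size $e^{O(j)}$.*

*Proof.* Reveal the labels in breadth-first order, skipping nodes whose parent has label 0. This defines a binary decision tree whose leaves are the multilabels. For a vertex $s$ of this tree, let $\mu(s)$ be the maximum over $x$ of the probability of reaching $s$. Keep only the vertices with $\mu(s)\ge e^{-j}$.

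Suppose a vertex $s$ at depth $n\ge1$ has two kept children, whose maxima are attained at $x$ and $x'$. Let $p$ be the probability of the first branch at $x$, and $p'$ that of the second branch at $x'$. The children's values of $\mu$ are at most $p\,\mu(s)$ and $p'\mu(s)$.

Apply (8) and (9) to the $n$ revealed nodes. This gives $\phi:=\|x-x'\|/2\le2\sqrt{j/n}$. By symmetry we may assume $p'\le p$. Applying (9) to the next node gives $\sqrt{p'}\le\sqrt{1-p}+\phi$. There are two cases.

- If $\phi\le\sqrt{1-p}/5$, then $p'\le\frac32(1-p)$. Hence $p'\le\frac35$ and $p'^2\le1-p\le1-p^2$.
- Otherwise $p'\le36\phi^2$.

In both cases $p^2+p'^2\le1+Cj^2/n^2$.

Thus, in passing from a vertex at depth $n$ to its kept children, the sum of $\mu^2$ grows by a factor of at most $\min\{2,1+Cj^2/n^2\}$. It follows that
$$|\mathcal H_j|\,e^{-2j}\le2^{j+1}\prod_{n>j}(1+Cj^2/n^2)=e^{O(j)}.\qquad\square$$

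### 6.2 The estimation error

Call $y$ *suitable* for a cell $A$ if $m_y\rho_A^2\le\ln t$ and $\sup_A\Phi_y\le\ln t$. The multilabel $\mathbf 0$ is always suitable. Put $\Gamma_A(y)=\mathbb E[g_y(X)\mid X\in A]$, and let $\Gamma_A^*\in[0,1]$ be its maximum over suitable $y$. We write $A(X)$ for the cell of $X$.

The next lemma shows that H-CELL competes with the best suitable multilabel in each cell.

**Lemma 7** *The output $\hat y$ of H-CELL satisfies $\mathbb E\,g_{\hat y}(X)\ge\mathbb E\,\Gamma^*_{A(X)}-O((\ln t)^2/J)$.*

*Proof.* By exchangeability, $A(X)$ holds fewer than $J^5$ estimation examples with probability at most $3J^8/(t-2J)=O(1/J)$. In that case the gain is nonnegative. From now on, consider a cell $A$ with at least $J^5$ examples.

Bars and hats will denote quantities computed from $\bar p$ and $\hat p$. The product of $\bar p_j$ over $j\in\mathrm{anc}(i)$ is the fraction of the cell's examples in which all these ancestors have label 1. Consequently, $1-\bar g_y$ is the average H-loss of $y$ on the cell's examples.

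*Step 1: clipping does not inflate the gain of $\hat y$ by more than $1/J$.* By optimality of H-BAYES, $\hat g_{\hat y}\ge\hat g_{\mathbf 0}\ge1/J$. Suppose $\hat y\ne\mathbf 0$. By (8), $\sum_i\hat e_i\le\ln J$. Since $\hat e_i\ge\eta_A$ for $i\ne0$,
$$m_{\hat y}\,\rho_A^2\le4+8J\ln J. \tag{10}$$
Also by (8), $1-\hat e_i\ge1/J>\eta_A$, so clipping has not lowered $e_i$ at any nonroot node. At the root it can only raise $e_0=1-p_0$. Hence $\bar e_i\le\hat e_i$ throughout $I(\hat y)$.

The expected loss of $\hat y$ is $L_0$, where $L_i=c_ie_i+(1-e_i)\sum_jL_j$ and the sum runs over the children of $i$ in $I(\hat y)$. Rule (1) implies $\sum_j\hat L_j\le c_i$. Induction from the leaves now gives
$$\bar L_i\le c_i\bar e_i+(1-\bar e_i)\sum_j\hat L_j\le\hat L_i .$$
So $\bar g_{\hat y}\ge\hat g_{\hat y}\ge1/J$. Since $\bar g_{\hat y}$ is at most the frequency of $\hat y$, this multilabel occurs at least twice in the cell. If instead $\hat y=\mathbf 0$, then $\bar g_{\hat y}\ge\hat g_{\hat y}-1/J$.

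*Step 2: clipping costs a suitable multilabel little.* Let $y$ be suitable. If $\bar g_y<1/J$, then $\hat g_{\hat y}\ge\bar g_y$. Otherwise $\sum_i\bar e_i\le\ln J$ by (8). Moreover,
$$\sum_{i\in I(y)}|\hat e_i-\bar e_i|\le1/J+m_y\eta_A\le(1+\ln t)/J .$$
Each partial derivative of the gain with respect to the $e_i$ is a difference of two conditional expected losses. Its absolute value is therefore at most $2+2\sum_ie_i$. Thus $\hat g_y\ge\bar g_y-O((\ln t)^2/J)$. Combining this with Step 1, in all cases
$$\bar g_{\hat y}\ge\bar g_y-O((\ln t)^2/J). \tag{11}$$

*Step 3: the loss of $\hat y$ is controlled on the whole cell.* Let $\Lambda$ be the largest value of $\Phi_{y_s}(x_s)$ over estimation examples whose multilabel is repeated. Let $\Lambda=0$ if there are none.

Given $x_s$ and $y_{s'}=y$, where $s'\ne s$, the event $y_s=y$ has probability at most $e^{-\Phi_y(x_s)}$. Summing over pairs,
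$$\mathbb P(\Lambda>4\ln t)\le t^{-2},\qquad\mathbb E\big[\Lambda\,\mathbb 1\{\Lambda>4\ln t\}\big]\le4t^{-2}\ln t .$$
For $\hat y\ne\mathbf 0$, Step 1 and (9) give $\sup_A\Phi_{\hat y}\le2\Lambda+2m_{\hat y}\rho_A^2$. Put $M=20J\ln t$. By (10), we always have $\sup_A\Phi_{\hat y}\le M+2\Lambda$, and we have $\sup_A\Phi_{\hat y}\le M$ when $\Lambda\le4\ln t$.

*Step 4: concentration.* Condition on the partition and on the cells in which the examples fall. Fix $y$ with $\sup_A\Phi_y\le M$. Its loss on an example from $A$ satisfies
$$\mathbb E\,e^{\ell_H/(2M)}\le\mathbb E\,e^{|B|/M}\le e^2.$$
By Bernstein's inequality for subexponential variables [14], the average of at least $J^5-1$ such losses is within $1/(2J)$ of its mean, except with probability $2e^{-\Omega(J^3/M^2)}\le t^{-3}$.

In each cell, apply this to $\mathbf 0$, to a best suitable multilabel, and to every observed $y_s$ with $\sup_A\Phi_{y_s}\le M$. In the last case, condition on $y_s$ and leave example $s$ out. Restoring that example, whose loss is zero, changes the average by $O(M/J^5)\le1/(2J)$.

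Outside an event of probability $O(t^{-2})$, all these multilabels satisfy $|\bar g_y-\Gamma_A(y)|\le1/J$, and $\hat y$ is among them. Then (11) gives $\Gamma_A(\hat y)\ge\Gamma_A^*-O((\ln t)^2/J)$. On the exceptional event we have $g_{\hat y}\ge-2M-4\Lambda$ by (8). By Step 3, this event contributes $O(1/t)$. $\square$

### 6.3 The approximation error

Given the partition and $X$, draw $X'$ from $D$ conditioned on $A(X)$. Each of $X$ and $X'$, taken separately, has law $D$ and is independent of the anchors, thresholds and Gaussian vectors.

For $r>0$, call $X$ *$r$-bracketed* if there are thresholds $\rho_-,\rho_+$ with
$$\rho_-\le\rho(X)\le\rho_+\le r\qquad\text{and}\qquad\rho_+-\rho_-\le r/K.$$
In this case $\rho_{A(X)}\le r$ and $\rho(X')\in[\rho_-,\rho_+]$. The points $X$ and $X'$ may still be about $r$ apart. The next lemma shows that their distances to any fixed point typically differ by only $O(r/\sqrt K)$.

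**Lemma 8** *(a) For a fixed set $U$ of diameter at most $r$, the probability that $X$ lies in $U$ and is not $r$-bracketed is at most $3K/J$.*

*(b) For each fixed unit vector $v$, there are a variable $\zeta_v\ge0$ and an indicator $\chi_v$ with $(\mathbb E\zeta_v^p)^{1/p}\le C\sqrt{p/K}$ for all $p\ge2$ and $\mathbb E\chi_v\le2/J$, such that whenever $X$ is $r$-bracketed,*
$$\big|\,\|X-v\|-\|X'-v\|\,\big|\le8r(\zeta_v+\chi_v).$$

*Proof.* (a) The probability that $U$ contains $X$ but no anchor is at most $1/(J+1)$. If $U$ contains both $X$ and an anchor, then $\rho(X)\le r$.

Split $[0,r]$ into $K$ equal intervals. Given the anchors, $\rho(X)$ and the $J$ thresholds are exchangeable. If $\rho(X)\le r$ and $X$ is not $r$-bracketed, then $\rho(X)$ is the unique smallest or unique largest of these values in its interval. At most $2K$ of the $J+1$ values have this property. The total probability is at most $(2K+1)/(J+1)$.

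(b) We use the linear reconstruction of a direction from signs, as in one-bit compressed sensing [12]:
$$\tilde w(x)=\frac{\sqrt{\pi/2}}{K}\sum_{l=1}^K\mathrm{sgn}(\xi_l^\top w(x))\,\xi_l .$$
Let $\psi(x)$ be the unit vector along $a(x)-v$, or zero if $a(x)=v$. Both $\tilde w$ and $\psi$ are constant on cells.

Fix $x$ and the anchors. Then $\Delta(x)=\psi(x)^\top(w(x)-\tilde w(x))$ is an average of $K$ independent centered variables with subgaussian norm $O(1)$. Its $L^p$ norm is therefore $O(\sqrt{p/K})$. Put
$$\zeta_v=1/K+|\Delta(X)|+|\Delta(X')|.$$
Let $\chi_v$ indicate that $X$ or $X'$ is strictly closer to $v$ than every anchor. By exchangeability, $\mathbb E\chi_v\le2/J$.

If $\chi_v=1$, the claim follows from $\|X-X'\|\le2r$. Suppose $\chi_v=0$, and write $X=a+\rho w$ and $X'=a+\rho'w'$. Then
$$\rho\le2\|X-v\|,\qquad\rho'\le2\|X'-v\|,\qquad\|a-v\|\le3\|X-v\|.$$
We have the identity
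$$\|X-v\|^2-\|X'-v\|^2=\rho^2-\rho'^2+2(a-v)^\top(X-X').$$
Divide it by $\|X-v\|+\|X'-v\|$; if this sum is zero there is nothing to prove. We obtain
$$\big|\,\|X-v\|-\|X'-v\|\,\big|\le2|\rho-\rho'|+6|\psi^\top(X-X')|\le8|\rho-\rho'|+6\rho\,|\psi^\top(w-w')| .$$
Finally, $\rho\le r$, $|\rho-\rho'|\le r/K$, and $\psi^\top(w-w')=\Delta(X)-\Delta(X')$. $\square$

We can now show that the Bayes multilabel of $X$ does almost as well on the rest of its cell.

**Lemma 9** $\ \mathbb E\,\Gamma^*_{A(X)}\ge\mathbb E\,g_{y^*(X)}(X)-O(1/\sqrt K)$.

*Proof.* The *level* of $X$ is the least integer $j\ge1$ with $\mathbb P(y^*(X)\mid X)\ge e^{-j}$, or infinity if there is none. Let $j_0=\lceil\ln K\rceil$. At levels above $j_0$, the Bayes gain is at most $1/K$ by (8). Since $\Gamma^*_A\ge0$, these levels cost at most $1/K$.

For $j\le j_0$ and $y\in\mathcal H_j$, the set $\{x:\mathbb P(y\mid x)\ge e^{-j}\}$ has diameter at most $r_{y,j}=4\sqrt{j/m_y}$, by (8) and (9). By Lemma 6 there are $K^{O(1)}$ such pairs $(y,j)$.

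Let $F_j$ be the event that $X$ has level $j$ and is $r_{y^*(X),j}$-bracketed. By Lemma 8(a), the probability that the level is at most $j_0$ and no $F_j$ occurs is at most $K^{O(1)}/J$. Since $J\ge2^K$, this case costs $O(1/K)$.

Suppose that $F_j$ occurs, with $j\le j_0$, and write $y=y^*(X)$ and $A=A(X)$. Then $m_y\rho_A^2\le16j$, and (9) gives $\sup_A\Phi_y\le25j$. So $y$ is suitable, and $\Gamma_A^*$ is at least the conditional mean of $g_y(X')$. It remains to bound $|g_y(X)-g_y(X')|$ on $F_j$.

Let $Q$ and $Q'$ be the laws of the set $B\subseteq I(y)$ at $X$ and $X'$. Put $h^2=\sum_B(\sqrt{Q(B)}-\sqrt{Q'(B)})^2$. Squared Hellinger distance is subadditive over independent coordinates. With Lemma 8(b), this gives
$$h^2\le\frac14\sum_{i\in I(y)}\ \sum_{v=\pm u_i}\big(\|X-v\|-\|X'-v\|\big)^2\le Cj\,(Z_y+\bar\chi_y),$$
where $Z_y$ and $\bar\chi_y$ are the averages of $\zeta_v^2$ and $\chi_v$ over these $2m_y$ vectors $v$.

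For each fixed $y$, Minkowski's inequality gives $(\mathbb EZ_y^j)^{1/j}=O(j/K)$. By Lemma 6,
$$\mathbb E\max_{y\in\mathcal H_j}Z_y\le|\mathcal H_j|^{1/j}\,O(j/K)=O(j/K),\qquad\mathbb E\max_{y\in\mathcal H_j}\bar\chi_y\le\frac{2|\mathcal H_j|}J=O(1/K).$$
Therefore
$$\mathbb E\big[h^2\,\mathbb 1_{F_j}\big]=O(j^2/K). \tag{12}$$

Regard $\varphi=1-\ell_H(y,Y)$ as a function of $B$. Expand
$$Q'-Q=2\sqrt Q\,(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2,$$
multiply by $\varphi$, and sum over $B$. The Cauchy–Schwarz and Hölder inequalities give
$$|g_y(X)-g_y(X')|\le2h\,(\mathbb E_Q\varphi^2)^{1/2}+h^{3/2}\,(\mathbb E_Q\varphi^4+\mathbb E_{Q'}\varphi^4)^{1/4}.$$

Under either law, $|B|$ is a sum of independent indicators with mean at most $25j$. So both fourth moments are $O(j^4)$. The positive part of $\varphi$ is $\mathbb 1\{B=\emptyset\}$, and $\mathbb E_Q\varphi\ge0$ because $y$ is Bayes-optimal. Hence
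$$\mathbb E_Q|\varphi|\le2\,\mathbb P(y\mid X)\le2e^{1-j}.$$
Using $\mathbb E_Q\varphi^2\le(\mathbb E_Q|\varphi|)^{2/3}(\mathbb E_Q\varphi^4)^{1/3}$, we get
$$|g_y(X)-g_y(X')|\le Cj\,\big(e^{-j/3}h+h^{3/2}\big).$$
By (12) and Jensen's inequality, the events $F_j$ together cost at most
$$C\sum_{j\le j_0}\big(j^2e^{-j/3}K^{-1/2}+j^{5/2}K^{-3/4}\big)=O(K^{-1/2}).\qquad\square$$

*Proof of Theorem 5.* The regret equals $\mathbb E\,g_{y^*(X)}(X)-\mathbb E\,g_{\hat y}(X)$. By Lemmas 7 and 9 it is $O(K^{-1/2}+(\ln t)^2/J)$. Since $K=\Theta(\ln t)$ and $J=\lfloor t^{1/10}\rfloor$, this is $O(1/\sqrt{\ln t})$. $\square$

## 7 Conclusions and open problems

We have determined the minimax regret, over all trees and dimensions, of running H-BAYES on separately estimated node probabilities. In the linear-probability model with admissible costs, this regret is $\Theta(1/\sqrt{\ln t})$. Guaranteeing regret $\epsilon$ therefore takes $e^{\Theta(1/\epsilon^2)}$ examples, while polynomially many suffice on the hard models once sibling labels are pooled. The obstacle is that H-BAYES adds many nonnegative estimates, each based on very few positive labels.

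Several questions remain open. The lower bound requires that the estimators ignore the costs, or that they be homogeneous. It does not cover estimators designed jointly for one tree and one cost vector. Our results also do not cover the normalized H-loss, with which the Bayes approximation of [4] was trained, so they do not by themselves explain those experiments. Finally, the two bounds match only in the worst case over trees and dimensions. We do not know the exact exponent of $t$ in a fixed dimension, or the exact rate for a fixed star when $t$ is much larger than $N$.
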